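# THE EXACT LAW OF THE LOGARITHM FOR VAPNIK–ČERVONENKIS CLASSES OF FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Let $\xi_i$ be i.i.d. with law $P$, and let $\mathcal F$ be a countable VC-subgraph class of dimension at most $V$ whose members satisfy $|f|\le U$ and $Pf^2\le\sigma^2$. Put $L=V\log(U/\sigma)$. All these objects may depend on $n$. We prove that if $\sigma/U\to0$ and $n\sigma^2/(U^2L)\to\infty$, then

$$E\sup_{f\in\mathcal F}\frac1{\sqrt n}\sum_{i=1}^n\big(f(\xi_i)-Pf\big)=\sup_\mu\int_0^\infty-\log\iint e^{-P(f-g)^2/(4s^2)}\mu(df)\mu(dg)\,ds+o\big(\sigma\sqrt L\big),$$

where $\mu$ runs over the finitely supported probability measures on $\mathcal F$. This determines, for each such class, the constant in the standard bound $O(\sigma\sqrt L)$. A companion formula covers the Erdős–Rényi range $n\sigma^2\asymp U^2L$. Almost sure versions hold for slowly changing subclasses of a fixed class, with $P$ fixed and $L/\log\log n\to\infty$. We deduce a necessary and sufficient condition for the constant to have the classical form known for kernel density estimators. The formula fails if only polynomial covering numbers are assumed.

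*MSC:* primary 60F15, 60E15; secondary 62G07, 60G15

*Keywords:* Empirical processes; VC classes; Law of the logarithm; Erdős–Rényi laws; Majorizing measures

## 1. Introduction

Let $P$ be a probability measure on $(S,\mathcal S)$, let $\xi_i$, $i\in\mathbf N$, be independent with law $P$, and let $\mathcal F$ be a countable class of measurable functions with $|f|\le U$ and $Pf^2\le\sigma^2\le U^2/4$. Set

$$Z_n(f)=\sum_{i=1}^n\big(f(\xi_i)-Pf\big),\qquad M_n=\sup_{f\in\mathcal F}Z_n(f).$$

Suppose that $\mathcal F$ is a VC class with covering exponent $v$, and write

$$L=v\log(U/\sigma),\qquad b=\sqrt{n\sigma^2L}.\tag{1.1}$$

It is well known that $EM_n\le Cb$ when $n\sigma^2\ge U^2L$ (Talagrand [21], Einmahl and Mason [7], Giné and Guillou [8]). For the translates of a kernel, Giné and Guillou [8] found the exact limit of the normalized supremum, and they used it in their Remark 3.6 to discuss the sharpness of this bound. Our aim is to find the exact constant for an arbitrary VC-subgraph class and an arbitrary $P$.

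For a finitely supported probability measure $\mu$ on $\mathcal F$, define

$$\mathcal E_\mu(s)=-\log\iint\exp\Big(-\frac{P(f-g)^2}{4s^2}\Big)\mu(df)\mu(dg),\qquad\gamma(\mathcal F)=\sup_\mu\int_0^\infty\mathcal E_\mu(s)\,ds.\tag{1.2}$$

The main result, Theorem 3.3, gives

$$EM_n=\sqrt n\,\gamma(\mathcal F)+o(b)\tag{1.3}$$

for VC-subgraph classes, whenever $\sigma/U\to0$ and $n\sigma^2/(U^2L)\to\infty$. There is no stationarity or decorrelation assumption, and the VC dimension may grow with $n$. The same theorem gives the constant when $n\sigma^2\asymp U^2L$, where the tails are Poissonian. The error is measured against $b$, so (1.3) decides whether $b$ is the true order of $EM_n$ and gives an asymptotic equivalent when it is. The sparse range $n\sigma^2=o(U^2L)$ is not treated.

Exact laws of the logarithm are known for increments of empirical processes and for kernel-type estimators; see Stute [18], Deheuvels and Mason [6], Mason [15], and [7,8]. There the supremum is essentially attained on a family of functions with disjoint supports, and a union bound gives the constant. For general VC classes, Alexander [1] and Giné and Koltchinskii [9] obtained rates, with lower bounds under fullness conditions. The union bound can give the wrong constant even for sums of marginal kernel estimators (Example 4.4). Corollary 4.1 characterizes the cases in which it is right.

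For Gaussian processes, Talagrand's majorizing measure theorem [20] determines the expected supremum up to a universal factor. So do the recent information-theoretic formulations of Liu [12,13] and Zadik [24]. Exact constants are known for generalized random energy models (Bovier and Kurkova [3]) and for their nonhierarchical version on a product set (Bolthausen and Kistler [2]). The latter is the closest precedent we know for the form of our answer. Corollary 3.5 is a Gaussian version of (1.3), for finite classes of VC dimension $o(\log|\mathcal F|)$. Within that family it answers a question of Chatterjee, Dembo and Ding [5], who asked for a characterization of the extremal fields of Chatterjee [4].

The proofs use one consequence of the VC property: the traces of the class on a few of its own members have entropy $o(L)$. We combine this with Gibbs measures for the Poissonized process. As in [12,13], we prescribe the law of a random index and penalize its information. The use of many replicas in the lower bound was suggested by Subag's work [19] on spin glasses.

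## 2. The upper bound

We start with the hypothesis on the class. Let $N(\mathcal F,d,r)$ be the least number of closed $d$-balls of radius $r$, with arbitrary centers, that cover $\mathcal F$. For a function $w\ge0$, write $[f]_w=(-w)\vee(f\wedge w)$ and $[\mathcal F]_w=\{[f]_w:f\in\mathcal F\}$.

(V) There is $v\ge1$ such that, for every probability measure $Q$, every bounded measurable $w\ge0$ and all $0<\tau\le1$,
$$N\big([\mathcal F]_w,L_2(Q),\tau\|w\|_{L_2(Q)}\big)\le(e/\tau)^v.$$

The case $w\equiv U$ is the usual covering condition. Truncation by a fixed function does not increase the VC dimension of the subgraphs. Hence a VC-subgraph class of dimension at most $V$, $V\ge1$, satisfies (V) with $v$ a universal multiple of $V$ [23, Theorem 2.6.7]. If $\mathcal F$ satisfies (V), then $\mathcal F\cup(-\mathcal F)$ does so with $v+1$, so two-sided suprema are included. As usual, countability may be replaced by pointwise measurability.

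All objects may depend on $n$, and limits are taken as $n\to\infty$. In this section and in Proposition 3.1 we use a normalized Poisson model. Let $\lambda$ be a finite nonzero measure on $S$ and let $L\to\infty$. Let $\Pi$ be a Poisson process with intensity $L\lambda$, and put

$$X(f)=\Pi(f)-L\lambda(f).$$

Write $\|\cdot\|$ for the norm of $L_2(\lambda)$, and $\|h\|_u=\lambda(|uh|)$. We call a sequence of classes $\mathcal H$ *thin* if $\sup_{h\in\mathcal H}(\|h\|_\infty+\|h\|)=O(1)$ and

$$\sup_{\|u\|\le1}\log N(\mathcal H,\|\cdot\|_u,\varepsilon)=o(L)\quad\text{for every }\varepsilon>0.$$

LEMMA 2.1. – (a) *If $|f|\le1$ and $\|f\|\le1$ on $\mathcal F$, and* (V) *holds with $v=o(L)$, then $\mathcal F$ is thin.*

(b) *Thinness is preserved by sums of two classes, and by composition with a fixed Lipschitz function vanishing at $0$. It is also preserved by passing to the class of averages $x\mapsto Eh(x)$, where $h$ is a jointly measurable random element of $\mathcal H$.*

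(c) *Let $\mathcal H$ be thin and fix $M,\varepsilon>0$. Uniformly in $w\ge0$ with $\|w\|\le M$, the class $\mathcal H$ can be split into $e^{o(L)}$ cells, within each of which $\|[h]_w-[h']_w\|\le\varepsilon$.*

*Proof.* – Note that $\|\cdot\|_u\le\|\cdot\|$ when $\|u\|\le1$.

(a) Let $0<\varepsilon<1$ and $w=1\wedge(|u|/\varepsilon)$. The function $f-[f]_w$ vanishes unless $|u|<\varepsilon|f|$, so $\|f-[f]_w\|_u\le\varepsilon$. By (V) with $Q=\lambda/\lambda(S)$, the class $[\mathcal F]_w$ is covered by $(e/\varepsilon^2)^v$ balls of $\|\cdot\|$-radius $\varepsilon$.

(b) The first two assertions are immediate. For the third we use Maurey's sampling argument [17]. A variance computation shows that each average lies within $O(j^{-1/2})$, in $\|\cdot\|$, of the mean of $j$ elements of $\mathcal H$. The averages are therefore covered by $N(\mathcal H,\|\cdot\|_u,\varepsilon)^j$ balls of radius $\varepsilon+O(j^{-1/2})$.

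(c) Use $([h]_w-[h']_w)^2\le2w|h-h'|$. □

The assumption in the Poisson model is:

(F) $\mathcal F$ is finite and thin, $\log|\mathcal F|\le3L$, and $|f|\le1$, $\|f\|\le1$ for $f\in\mathcal F$.

Put

$$\phi(y)=ye^y-e^y+1,\qquad\rho(y)=\operatorname{sgn}(y)\sqrt{2\phi(y)}.$$

The function $\rho$ is smooth and increasing, with $\rho(0)=0$ and $\rho'(0)=1$. For fixed $T\ge1$ define

$$R_\mu(\theta)=-\log\iint\exp\Big(-\frac L4\|\rho(\theta f)-\rho(\theta g)\|^2\Big)\mu(df)\mu(dg),\qquad\Gamma_T=\sup_\mu\int_0^TR_\mu(\theta)\frac{d\theta}{\theta^2}.\tag{2.1}$$

Through Proposition 3.1, $C$ denotes constants depending only on $T$. For instance, $0\le R_\mu(\theta)\le CL\theta^2$ on $[0,T]$.

Our main tool is an identity for Gibbs measures. Given $0<\theta\le T$ and weights $c_f\ge0$, not all zero, let

$$G(f)=\frac{c_fe^{\theta X(f)}}{\sum_gc_ge^{\theta X(g)}},\qquad z(x)=\sum_gG(g)e^{\theta g(x)}\in[e^{-T},e^T].$$

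Conditionally on $\Pi$, let $f_1,f_2,\dots$ be independent with law $G$, and set $Y_k=(f_1,\dots,f_k)$. Adding a point $x$ to $\Pi$ multiplies $G(f)$ by $e^{\theta f(x)}/z(x)$. Mecke's equation [11, Theorem 4.1] states that $E\int F(x,\Pi)\Pi(dx)=L\int EF(x,\Pi+\delta_x)\lambda(dx)$. It gives, for any bounded measurable functions $u_y$, $y\in\mathcal F^k$,

$$E\,\Pi(u_{Y_k})=L\,E\,\lambda\Big(u_{Y_k}\,z^{-k}\prod_{i=1}^ke^{\theta f_i}\Big).\tag{2.2}$$

We also use $Ee^{\Pi(u)}=\exp\{L\lambda(e^u-1)\}$.

THEOREM 2.2. – *Under* (F), *for every $T\ge1$,*
$$E\max_{f\in\mathcal F}X(f)\le\Gamma_T+6L/T+o(L).$$

*Proof.* – Take $\theta=T$ and $c_f\equiv1$ in the definition of $G$. Let $\mu_0=EG$ be the law of $f_1$, and set

$$q_f(x)=Tf(x)+\log E\big[1/z(x)\mid f_1=f\big].$$

Then $|q_f|\le2T$ and $\|q_f\|\le C$. The class $\{q_f\}$ is thin. To see this, apply Lemma 2.1(b) in turn to $e^{Tg}-1$, $z-1$, $1/z-1$, the conditional expectations of $1/z-1$, and finally $q_f$.

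By (2.2) with $k=1$, we have $E[\Pi(u)\mid f_1=f]=L\lambda(ue^{q_f})$ for bounded $u$. Jensen's inequality then gives

$$\sum_f\mu_0(f)e^{L\Lambda(u,f)}\le1,\qquad\text{where }\Lambda(u,f)=\lambda\big(ue^{q_f}-e^u+1\big).\tag{2.3}$$

From here on $\theta$ is a free variable in $[0,T]$. Define

$$a_f(\theta)=\lambda\big(\phi(q_f)\wedge\phi(\theta f)\big),\qquad\alpha(f)=\int_0^Ta_f(\theta)\frac{d\theta}{\theta^2}.$$

CLAIM 1. – $E\max_fX(f)\le L\sum_f\mu_0(f)\alpha(f)+6L/T$.

The entropy of $G$ is at most $3L$, so

$$E\max_fX(f)\le EX(f_1)+\frac{3L}T=L\sum_f\mu_0(f)\lambda\big(f(e^{q_f}-1)\big)+\frac{3L}T.$$

For real $y$ and $q$ we have

$$\int_0^T\big(\phi(q)\wedge\phi(\theta y)\big)\frac{d\theta}{\theta^2}\ge y(e^q-1)-\frac{\phi(q)}T.\tag{2.4}$$

This is trivial if $q=0$. Otherwise let $t>0$ be the largest $\theta\le T$ with $\phi(\theta y)\le\phi(q)$. Since $\phi(\theta y)$ is nondecreasing in $\theta$, the integral equals $(e^{ty}-1-ty+\phi(q))/t-\phi(q)/T$. Young's inequality $x(e^q-1)\le e^x-1-x+\phi(q)$, with $x=ty$, gives (2.4).

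Finally, (2.3) with $u=q_f$ yields $L\lambda(\phi(q_f))\le\log(1/\mu_0(f))$. Hence $\sum_f\mu_0(f)\lambda(\phi(q_f))\le3$, and the claim follows by integrating (2.4).

Fix $0<\varepsilon<1$ and put $\kappa(f,g)=\lambda\big(\phi([q_g]_{|f|/\varepsilon})\big)$.

CLAIM 2. – *For large $n$ and all $f\in\mathcal F$, $\ \sum_g\mu_0(g)e^{L\kappa(f,g)}\le e^{C\varepsilon L}$.*

Let $u_g=[q_g]_{|f|/\varepsilon}$. Since $u_g(e^{q_g}-e^{u_g})\ge0$, we have $\kappa(f,g)\le\Lambda(u_g,g)$. By Lemma 2.1(c), split $\mathcal F$ into $e^{o(L)}$ cells within which $\|u_g-u_{g'}\|\le\varepsilon$. For $g,g'$ in one cell,

$$|\Lambda(u_g,g)-\Lambda(u_{g'},g)|\le C\lambda\big(|u_g-u_{g'}|(|q_g|+|q_{g'}|)\big)\le C\varepsilon.$$

Fixing $g'$ and applying (2.3) to $u_{g'}$, we see that each cell contributes at most $e^{C\varepsilon L}$ to the sum. This proves the claim.

CLAIM 3. – *For large $n$, all nonempty $\mathcal A\subset\mathcal F$ and all $\theta\le T$, the measure $\mu=\mu_0(\cdot\mid\mathcal A)$ satisfies*
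$$R_\mu(\theta)\ge L\min_{g\in\mathcal A}a_g(\theta)-C\varepsilon L+2\log\mu_0(\mathcal A).$$

Let $A_{f,g}=\{|f|<\varepsilon|q_g|\}$ and $\beta(f,g)=\lambda(\phi(\theta g)1_{A_{f,g}})$. Splitting the integral that defines $a_g$ gives

$$a_g(\theta)\le\kappa(f,g)+\beta(f,g).\tag{2.5}$$

We have $\lambda(|fg|1_{A_{f,g}})\le\varepsilon\lambda(|q_gg|)\le C\varepsilon$, and likewise on $A_{g,f}$. Moreover, pointwise,

$$\phi(\theta f)+\phi(\theta g)\le\tfrac12\big(\rho(\theta f)-\rho(\theta g)\big)^2+C|fg|.$$

Integrating over $A_{f,g}\cup A_{g,f}$, we obtain

$$\beta(f,g)\wedge\beta(g,f)\le\tfrac14\|\rho(\theta f)-\rho(\theta g)\|^2+C\varepsilon.$$

By symmetry, therefore,

$$e^{-R_\mu(\theta)}\le\frac{2e^{C\varepsilon L}}{\mu_0(\mathcal A)^2}\sum_{f,g\in\mathcal A}\mu_0(f)\mu_0(g)e^{-L\beta(f,g)}.$$

Now (2.5) and Claim 2 give Claim 3.

It remains to choose $\mathcal A$. The functions $a_f$ are $C$-Lipschitz on $[0,T]$ and satisfy $0\le a_f(\theta)\le C\theta^2$. So $\mathcal F$ splits into at most $N_\varepsilon$ cells, with $N_\varepsilon$ independent of $n$, within which $\sup_\theta|a_f(\theta)-a_g(\theta)|\le\varepsilon$. The cells of mass less than $\varepsilon/N_\varepsilon$ have total mass at most $\varepsilon$. Since $0\le\alpha\le C$, some cell $\mathcal A$ of mass at least $\varepsilon/N_\varepsilon$ contains an $f_0$ with $\alpha(f_0)\ge\sum_f\mu_0(f)\alpha(f)-C\varepsilon$.

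For this cell and large $n$, Claim 3 gives $R_\mu\ge L(a_{f_0}-C\varepsilon)_+$. Thus

$$\Gamma_T\ge L\alpha(f_0)-CL\int_0^T(\theta^2\wedge\varepsilon)\frac{d\theta}{\theta^2}\ge L\sum_f\mu_0(f)\alpha(f)-C\sqrt\varepsilon\,L.$$

Combine this with Claim 1 and let $\varepsilon\to0$. □

## 3. The exact constant

We first show that Theorem 2.2 can be reversed, and then return to i.i.d. samples. Below, $D(\cdot\|\cdot)$ is relative entropy and $I(\cdot\,;\cdot)$ is mutual information.

PROPOSITION 3.1. – *Under* (F), *for every $T\ge1$,*
$$E\max_{f\in\mathcal F}X(f)\ge\Gamma_T-o(L).$$

*Proof.* – Fix a probability measure $\mu$ on $\mathcal F$. Sums will run over its support. All estimates are uniform in $\mu$ and in $0<\theta\le T$.

For each $\theta$, the weights can be chosen so that $EG=\mu$. Indeed, the smooth function

$$(x_f)\mapsto E\log\sum_f\mu(f)e^{x_f+\theta X(f)}$$

is at least $\max_f(x_f+\log\mu(f))$. It therefore attains its minimum on the hyperplane $\sum_f\mu(f)x_f=0$. At a minimizer, the weights $c_f=\mu(f)e^{x_f}$ give $EG=\mu$. With this choice, set $J_k=J_k(\theta)=I(Y_k;\Pi)$. In particular, $J_1=ED(G\|\mu)\le3L$.

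CLAIM 1. – $\int_0^TJ_1(\theta)\theta^{-2}d\theta\le E\max_fX(f)$.

For $s>0$, let $\Psi(s)$ be the supremum of $E\sum_fG'(f)X(f)-sED(G'\|\mu)$ over the $\Pi$-measurable random probability measures $G'$ with $EG'=\mu$. Then $\Psi$ is convex and $0\le\Psi\le E\max_fX(f)$. The quantity $E\sum_fG'(f)x_f$ is the same for all such $G'$. So the Gibbs variational principle shows that $G$ attains the supremum at $s=1/\theta$. Thus $-J_1(1/s)$ is a subgradient of $\Psi$ at $s$. Integration over $s\ge1/T$ proves the claim.

We now compare $J_1$ with $R_\mu(\theta)$. For $k\ge2$, introduce the disjoint random sets

$$B_i=\{x:|f_i(x)|>|f_j(x)|\text{ for all }j\le k,\ j\ne i\},\qquad1\le i\le k.$$

By exchangeability, $\delta_k=E\lambda(\phi(\theta f_i)1_{B_i})$ does not depend on $i$.

CLAIM 2. – *For fixed $k\ge2$, $\ R_\mu(\theta)\le J_1+J_{k-1}-J_k+L\delta_k+o(L)$.*

Conditional independence given $\Pi$ implies $I(f_k;Y_{k-1})=J_1+J_{k-1}-J_k$. Let $w=\max_{i<k}|f_i|$, so that $\|w\|\le\sqrt k$ and $B_k=\{|f_k|>w\}$. Fix $0<\varepsilon<1$, and for each value of $Y_{k-1}$ take the partition in Lemma 2.1(c). Let $\zeta$ consist of $Y_{k-1}$ and the cell containing $f_k$. Then

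$$I(f_k;\zeta)\le I(f_k;Y_{k-1})+o(L).$$

Let $f'$ be a conditionally independent copy of $f_k$ given $\zeta$. Both have law $\mu$, and $I(f_k;f')\le I(f_k;\zeta)$. The Gibbs variational principle for $\mu\otimes\mu$ yields

$$R_\mu(\theta)\le I(f_k;\zeta)+\frac L4E\|\rho(\theta f_k)-\rho(\theta f')\|^2.$$

Let $g_\zeta$ be a fixed member of the cell. The function $\rho(\theta[g_\zeta]_w)$ is determined by $\zeta$. Since the conditional mean minimizes mean square error, the last term is at most

$$\frac L2E\|\rho(\theta f_k)-\rho(\theta[g_\zeta]_w)\|^2\le\frac L2E\big(\|\rho(\theta f_k)1_{B_k}\|+C\varepsilon\big)^2\le L(\delta_k+C\varepsilon).$$

Here we used $|\rho(\theta f_k)-\rho(\theta[f_k]_w)|\le|\rho(\theta f_k)|1_{B_k}$. As $\varepsilon$ is arbitrary, the claim follows.

CLAIM 3. – *$L\delta_k\le J_k/k+L|\Delta_k|$ for $k\ge2$, where $\sum_{k\ge2}|\Delta_k|/(k-1)\le C$.*

Put $u=u_{Y_k}=\theta\sum_{i\le k}f_i1_{B_i}$. If $Y_k$ and $\Pi$ were independent, $\exp\{\Pi(u)-L\lambda(e^u-1)\}$ would have mean one. The entropy inequality therefore gives

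$$J_k\ge E\big[\Pi(u)-L\lambda(e^u-1)\big].$$

By (2.2), disjointness and exchangeability, the right side equals $kL(\delta_k+\Delta_k)$, where

$$\Delta_k=E\,\lambda\Big(\theta f_1e^{\theta f_1}1_{B_1}\Big[z^{-k}\prod_{j=2}^ke^{\theta f_j}-1\Big]\Big).$$

To estimate $\Delta_k$, fix $\Pi$ and $x$. Let $h$ be the nonincreasing function on $(0,1)$ having the law of $|g(x)|$ under $G(dg)$, and let $\bar h(s)=s^{-1}\int_0^sh$. Represent $|f_1(x)|$ as $h(s)$ with $s$ uniform on $(0,1)$, and set

$$p=\sum_gG(g)1\{|g(x)|\ge h(s)\},\qquad\tilde p=\sum_gG(g)\frac{e^{\theta g(x)}}{z(x)}1\{|g(x)|\ge h(s)\}.$$

Then $p\ge s$ and $\tilde p\ge cp$, where $c=e^{-2T}$. Since $\bar h$ is nonincreasing,

$$|1/z(x)-1|\le C\bar h(1),\qquad|\tilde p-p|\le Cp\big(\bar h(p)+\bar h(1)\big)\le Cp\,\bar h(s).$$

Integrating out $f_2,\dots,f_k$ turns the factor $1_{B_1}[\cdots]$ into

$$r_k=z(x)^{-1}(1-\tilde p)^{k-1}-(1-p)^{k-1}.$$

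The preceding estimates give

$$|r_k|\le C\bar h(1)(1-cp)^{k-1}+C(k-1)p\,\bar h(s)(1-cp)^{k-2},$$

and hence

$$\sum_{k\ge2}\frac{|r_k|}{k-1}\le C\bar h(1)\log\frac1{cs}+C\bar h(s).$$

Multiply by $|\theta f_1(x)e^{\theta f_1(x)}|\le Ch(s)$ and integrate in $s$. By the Cauchy–Schwarz inequality and Hardy's inequality $\int_0^1\bar h^2\le4\int_0^1h^2$, the result is at most

$$C\int_0^1h^2=C\sum_gG(g)g(x)^2.$$

The integral of this with respect to $\lambda$ is at most $C$, which proves the claim.

Claims 2 and 3 give, for each fixed $k\ge2$,

$$\frac{R_\mu(\theta)-J_1}{k-1}\le\frac{J_{k-1}}{k-1}-\frac{J_k}k+\frac{L|\Delta_k|}{k-1}+o(L).$$

Sum over $2\le k\le k_0$. The information terms telescope, so

$$\big(R_\mu(\theta)-J_1\big)\sum_{j<k_0}\frac1j\le J_1+CL+o(L)\le CL+o(L).$$

Since $k_0$ is arbitrary, $R_\mu(\theta)\le J_1(\theta)+\eta_nL$ for some $\eta_n\to0$ that does not depend on $\mu$ or $\theta$. Using also $R_\mu(\theta)\le CL\theta^2$ and Claim 1, we get

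$$\int_0^TR_\mu(\theta)\frac{d\theta}{\theta^2}\le E\max_fX(f)+C\sqrt{\eta_n}\,L.\qquad\square$$

We now return to the setting of the introduction, with $L$ and $b$ as in (1.1). The two ranges of the parameters are:

(R₁) $\sigma/U\to0$ and $n\sigma^2\ge U^2L$;

(R₂) $\sigma/U\to0$ and $n\sigma^2/(U^2L)\to\infty$.

Since $\sigma$ is only an upper bound, multiplying it by a constant reduces the condition $n\sigma^2\ge cU^2L$, $c>0$, to (R₁). Under (R₁) we have $UL\le b$ and $Ub\le n\sigma^2$. From now until the end of this section, $C$ and $c$ are universal constants.

Write $\|Z_k\|_{\mathcal H}=\sup_{h\in\mathcal H}|Z_k(h)|$. Call a countable class $\mathcal H$ *admissible* if it is bounded by $U$ and $N(\mathcal H,L_2(Q),\tau U)\le(e/\tau)^{2v}$ for all $Q$ and $0<\tau\le1$. Under (V), both $\mathcal F$ and $(\mathcal F-\mathcal F)/2$ are admissible. For an admissible class with $Ph^2\le s^2\le U^2/4$, inequality (2.2) of [8] states that

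$$E\|Z_k\|_{\mathcal H}\le C\Big(Uv\log(U/s)+\sqrt{ks^2v\log(U/s)}\Big).\tag{3.1}$$

Under (R₁) the first term need not be $o(b)$, so we require the following refinement.

LEMMA 3.2. – *Let $n\sigma^2\ge U^2L$, let $m$ be an integer with $3\le m\le U/\sigma$, and let $\mathcal H$ be admissible. Suppose either that $\sup_{\mathcal H}Ph^2\le\sigma^2$ and $k\le n/m$, or that $\sup_{\mathcal H}Ph^2\le\sigma^2/m$ and $k\le n$. Then $E\|Z_k\|_{\mathcal H}\le Cb/\log m$.*

*Proof.* – In both cases (3.1) gives

$$E\|Z_k\|_{\mathcal H}\le C(UL+b/\sqrt m),\qquad E\|Z_{mk}\|_{\mathcal H}\le Cb.$$

We may therefore assume $UL>b/\sqrt m$. The second bound also applies to the admissible class $\{h^2/(2U)\}$. Hence $\Sigma=\sup_h\sum_{i\le mk}h^2(\xi_i)$ satisfies $E\Sigma\le Cn\sigma^2$.

Let $Q$ be the empirical measure of $\xi_1,\dots,\xi_{mk}$, and let $J$ be an independent uniform $k$-element subset of $\{1,\dots,mk\}$. The process $Z_k$ has the law of $Y+Z_{mk}/m$, where $Y(h)=\sum_{i\in J}h(\xi_i)-kQh$.

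Put $r=b/(m^2n)$, so that $1\le U/r\le m^{5/2}U^2/\sigma^2$. Given the sample, $\mathcal H$ has a $2r$-dense subset for $L_2(Q)$ with at most $e^{11L}$ elements. Restriction to this subset changes $\sup|Y|$ by at most $2mkr\le2b/m$.

Exponential moments of sums sampled without replacement are at most those of sums sampled with replacement [10, Theorem 4]. So $\log E_Je^{\pm tY(h)}\le t^2e^{tU}\Sigma/m$ for $t>0$, and

$$E_J\sup_h|Y(h)|\le\frac{2b}m+\frac{12L}t+\frac{te^{tU}\Sigma}m.$$

Take $t=L\log m/(2b)$, for which $e^{tU}\le\sqrt m$, and integrate over the sample. □

We also need the elementary bound

$$\mathcal E_\mu(s)\le\log N(\mathcal F,L_2(P),r)+\frac{r^2}{2s^2},\qquad r,s>0.\tag{3.2}$$

To prove it, partition $\mathcal F$ into $N$ cells $\mathcal A$, each contained in a ball of radius $r$. Two independent draws from $\mu(\cdot\mid\mathcal A)$ have mean squared distance at most $2r^2$. By Jensen's inequality, the double integral in (1.2) is at least $\sum_{\mathcal A}\mu(\mathcal A)^2e^{-r^2/(2s^2)}\ge N^{-1}e^{-r^2/(2s^2)}$.

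In the original units, the functional (2.1) becomes

$$\Gamma_{n,T}(\mathcal F)=\sup_\mu\int_0^{TL/b}-\log\iint\exp\Big(-\frac n4P\big(\rho(tf)-\rho(tg)\big)^2\Big)\mu(df)\mu(dg)\,\frac{dt}{t^2}.$$

We can now prove the main theorem.

THEOREM 3.3. – *Let $\mathcal F$ be a countable class satisfying* (V), *with $|f|\le U$ and $Pf^2\le\sigma^2$. The space $S$ and $P,\mathcal F,v,U,\sigma$ may all depend on $n$. Under* (R₁), *for every $T\ge1$,*

$$\Gamma_{n,T}(\mathcal F)-o(b)\le EM_n\le\Gamma_{n,T}(\mathcal F)+\frac{6b}T+o(b).\tag{3.3}$$

*Under* (R₂),

$$EM_n=\sqrt n\,\gamma(\mathcal F)+o(b).\tag{3.4}$$

*Proof.* – For large $n$, (V) provides a finite $\mathcal F_0\subset\mathcal F$ and a map $\pi:\mathcal F\to\mathcal F_0$ with

$$\|f-\pi f\|_{L_2(P)}\le\sigma^2/U,\qquad\log|\mathcal F_0|\le v\log(2eU^2/\sigma^2)\le3L.$$

Apply Lemma 3.2 to $\{(f-\pi f)/2\}$ with $m=\lfloor U/(2\sigma)\rfloor$. It shows that replacing $\mathcal F$ by $\mathcal F_0$ changes $EM_n$ by $o(b)$.

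Let $n'$ be an independent Poisson variable with mean $n$, and let $\Pi=\sum_{i\le n'}\delta_{\xi_i}$. Then

$$\Pi(f)-nPf=Z_{n'}(f)+(n'-n)Pf.$$

The last term contributes at most $\sigma\sqrt n=o(b)$ to the expected supremum. The function $\psi(k)=E\|Z_k\|_{\mathcal F}$ is nondecreasing and subadditive, so

$$E\|Z_{n'}-Z_n\|_{\mathcal F}=E\psi(|n'-n|)\le2\psi(\lceil\sqrt n\rceil).$$

Since $n\ge(U/\sigma)^2$, Lemma 3.2 with the same $m$ shows that this too is $o(b)$.

Now take $\lambda=nP/L$ and multiply all functions by $L/b$. The rescaled functions are bounded by $1$, uniformly and in $L_2(\lambda)$. Since $v=o(L)$, Lemma 2.1(a) shows that $(L/b)\mathcal F_0$ satisfies (F). Replacing $\mu$ by its image under $\pi$ changes $R_\mu(\theta)$ by $O(L\theta^2\sigma/U)$, uniformly in $\mu$ and $\theta\le T$. Hence the value of $\Gamma_T$ for $(L/b)\mathcal F_0$ is $(L/b)\Gamma_{n,T}(\mathcal F)+o(L)$. Theorem 2.2 and Proposition 3.1 now give (3.3).

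Under (R₂), $tU\to0$ uniformly for $t\le TL/b$. Consequently

$$P\big(\rho(tf)-\rho(tg)\big)^2=t^2P(f-g)^2+o(t^2\sigma^2)$$

uniformly in $t,f,g$. The substitution $s=1/(t\sqrt n)$ gives

$$\Gamma_{n,T}(\mathcal F)=\sqrt n\,\sup_\mu\int_{\sigma/(T\sqrt L)}^\infty\mathcal E_\mu(s)\,ds+o(b).$$

By (V) and (3.2) with $r=s\sqrt L$, for large $n$,

$$\mathcal E_\mu(s)\le L\Big(3+\log\frac\sigma{s\sqrt L}\Big),\qquad s\le\sigma/\sqrt L.\tag{3.5}$$

The omitted part of $\sqrt n\,\gamma(\mathcal F)$ is therefore at most $b(4+\log T)/T$. Letting $T\to\infty$ in (3.3) proves (3.4). □

The bound $EM_n\le Cb$ uses only the case $w\equiv U$ of (V). That case does not suffice for (3.4). Let $P$ be uniform on $m$ points, let $U=1$ and $\sigma=2^{-m}$, and let $\mathcal F$ consist of all functions with values $\pm\sigma$. Then $N(\mathcal F,L_2(Q),\tau)\le1/\tau$ for every $Q$ and $0<\tau\le1$. If $m\to\infty$ slowly enough, (R₂) holds with $v=1$, $b\asymp\sigma\sqrt{nm}$, and $EM_n\sim\sigma\sqrt{2nm/\pi}$. But the uniform measure on $\mathcal F$ gives

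$$\frac{\gamma(\mathcal F)}{\sigma\sqrt m}\ge\int_0^\infty\log\frac2{1+e^{-y^2}}\,\frac{dy}{y^2}=\int_0^\infty\frac{2\,dy}{1+e^{y^2}}\ge\frac{\sqrt\pi}2>\sqrt{\frac2\pi}.$$

Next we pass from $EM_n$ to $M_n$ itself.

COROLLARY 3.4. – *Under* (V) *and* (R₁), *$E\exp\{y|M_n-EM_n|/b\}\to1$ for every real $y$.*

*Suppose in addition that $P$, $U$ and $v$ are fixed, that the classes $\mathcal F_n$ lie in one countable class $\mathcal G$ bounded by $U$ and satisfying* (V), *and that $L_n/\log\log n\to\infty$. Suppose also that, whenever $n\to\infty$ and $k/n\to1$, we have $\sigma_k/\sigma_n\to1$ and the $L_2(P)$ Hausdorff distance between $\mathcal F_k$ and $\mathcal F_n$ is $o(\sigma_n)$. Then $M_n-EM_n=o(b)$ a.s. In particular, under* (R₂),

$$M_n=\sqrt n\,\gamma(\mathcal F_n)+o(b)\quad\text{a.s.}$$

*Proof.* – Talagrand's inequality [22] states that if $Y=\sup_h\sum_ih(\xi_i)$ for a countable class bounded by $U$, and $B\ge E\sup_h\sum_ih^2(\xi_i)$, then

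$$\Pr\{|Y-EY|>t\}\le C\exp\{-c(t/U)\log(1+tU/B)\}.$$

Let $\mathcal H$ be admissible with $Ph^2\le\sigma^2$, and let $k\le n$. As in Lemma 3.2, we may take $B=Cn\sigma^2$ for the centered functions. Since $UL\le b$, concavity of the logarithm gives

$$\Pr\{|Y-EY|>xb\}\le C\exp\{-cLx\log(1+cx)\},\qquad x>0,\tag{3.6}$$

both for $Y=\sup_{\mathcal H}Z_k$ and for $Y=\|Z_k\|_{\mathcal H}$. The first assertion follows by integration.

For the second, fix $m\ge3$. There is $0<\eta<1/m$ such that, for large $n$ and $n\le k\le(1+\eta)n$, we have $\sigma_n/2\le\sigma_k\le2\sigma_n$ and the Hausdorff distance is less than $\sigma_n/\sqrt m$. For such $k$,

$$|M_k-M_n|\le2\|Z_n\|_{\mathcal H}+2\|Z_k-Z_n\|_{\mathcal H'},$$

where

$$\mathcal H=\{(f-g)/2:f,g\in\mathcal G,\ P(f-g)^2\le\sigma_n^2/m\},\qquad\mathcal H'=\{f/2:f\in\mathcal G,\ Pf^2\le4\sigma_n^2\}.$$

By Lemma 3.2, both terms have mean at most $Cb_n/\log m$. Montgomery-Smith's inequality [16] states that $\Pr\{\max_{j\le k}\|Z_j\|_{\mathcal H'}>t\}\le9\Pr\{\|Z_k\|_{\mathcal H'}>t/30\}$. Together with (3.6), it yields

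$$\Pr\Big\{\max_{n\le k\le(1+\eta)n}|M_k-EM_k|>\frac{Cb_n}{\log m}\Big\}\le Ce^{-c_mL_n}$$

for some $c_m>0$. These bounds are summable along $n_{j+1}=\lfloor(1+\eta)n_j\rfloor$, with $n_1$ large. Since $b_k\asymp b_n$ within each block, the Borel–Cantelli lemma and $m\to\infty$ complete the proof. □

The Poisson results also have a Gaussian consequence, in which $U$ plays no role.

COROLLARY 3.5. – *Let $\mathcal F$ be a finite class of bounded functions satisfying* (V), *with $Pf^2\le\sigma^2$. Put $H=\log|\mathcal F|$ and assume $v=o(H)$. If $W$ is the centered Gaussian process with covariance $P(fg)$, then*

$$E\max_{f\in\mathcal F}W(f)=\gamma(\mathcal F)+o\big(\sigma\sqrt H\big).$$

*Proof.* – Use the Poisson model with $L=H$, $\lambda=kP/H$ and the class $\sqrt{H/(k\sigma^2)}\,\mathcal F$. For fixed $n$, as $k\to\infty$, the uniform bound on this class tends to $0$. Moreover $E\max X\to(\sqrt H/\sigma)E\max W$, by the central limit theorem and boundedness of second moments. Let $k=k_n$ grow fast enough that both errors tend to $0$ with $n$. Then (F) holds, and we conclude as in the last part of the proof of Theorem 3.3, using $\mathcal E_\mu\le H$ in place of (3.5). □

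## 4. Evaluation of the constant

We first determine when the union bound is asymptotically exact.

COROLLARY 4.1. – *Assume* (V) *and* (R₂). *Let $H\asymp L$ satisfy $\log N(\mathcal F,L_2(P),\varepsilon\sigma)\le(1+o(1))H$ for every $\varepsilon>0$. Then $EM_n\le(1+o(1))\sqrt{2n\sigma^2H}$. Moreover, $EM_n\sim\sqrt{2n\sigma^2H}$ if and only if there are finitely supported probability measures $\mu=\mu_n$ on $\mathcal F$ with*

$$\iint\exp\Big(-\frac{H\,P(f-g)^2}{2\sigma^2}\Big)\mu(df)\mu(dg)\le e^{-H+o(H)}.\tag{4.1}$$

*In the setting of Corollary 3.5, the same condition is necessary and sufficient for extremality, that is, for $E\max W\sim\sigma\sqrt{2H}$.*

*Proof.* – Put $F_\mu(x)=H^{-1}\mathcal E_\mu(x\sigma/\sqrt{2H})$. Then

$$\frac{\gamma(\mathcal F)}{\sigma\sqrt{2H}}=\frac12\sup_\mu\int_0^\infty F_\mu(x)\,dx,$$

and (4.1) says that $F_\mu(1)\ge1-o(1)$. By (3.2), $F_\mu(x)\le x^{-2}$ and $\limsup_n\sup_\mu F_\mu(x)\le1$. Near $0$, (3.5) supplies an integrable majorant; in the Gaussian case simply $F_\mu\le1$. Since $\int_0^\infty(1\wedge x^{-2})dx=2$, Fatou's lemma gives the upper bound.

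As a function of $x^{-2}$, $F_\mu$ is concave, nondecreasing and zero at the origin. Hence $F_\mu(x)\ge F_\mu(1)(1\wedge x^{-2})$, and (4.1) is sufficient. If (4.1) fails, then $\sup_\mu F_\mu(1)\le1-\delta$ along a subsequence, for some $\delta>0$. On that subsequence $F_\mu(x)\le(1-\delta)\wedge x^{-2}$ for $x\ge1$, so the upper limit of $\sup_\mu\int F_\mu$ is less than $2$. □

In the following examples $d$ is fixed and $a=a_n\to0$.

*Example 4.2 (kernel density estimators).* – Let $P$ have a bounded, uniformly continuous density $p$ on $\mathbf R^d$. Let $K\ne0$ be continuous and compactly supported, and suppose its translates and dilates form a VC-subgraph class. Take

$$\mathcal F=\{\pm K((t-\cdot)/a):t\in\mathbf R^d\},\qquad\sigma^2=a^d\|p\|_\infty\|K\|_2^2,\qquad H=\log a^{-d}.$$

For fixed $\delta>0$, only $O(a^{-d})$ grid cubes of side $a$ have mass above $\delta a^d$. Together with the $L_2$ continuity of translations, this gives $N(\mathcal F,L_2(P),\varepsilon\sigma)=O(a^{-d})$ for each $\varepsilon$.

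Let $\mu$ be uniform on $\asymp a^{-d}$ translates with disjoint supports, inside a cube where $p\ge(1-\varepsilon)\|p\|_\infty$. The integral in (4.1) is then at most $O(a^d)+e^{-(1-\varepsilon)H}$. Thus (4.1) holds, and $EM_n\sim\sqrt{2n\sigma^2H}$ if $na^d/\log a^{-1}\to\infty$. With Corollary 3.4, this recovers Theorem 3.3 of [8] for these kernels.

*Example 4.3 (a singular kernel).* – Let $P$ be uniform on $[0,1]^d$, and let $f_t(x)=(|x-t|\vee a)^{-d/2}$ for $t\in[0,1]^d$, with $|\cdot|$ the Euclidean norm. These functions form a VC-subgraph class, and they overlap at all scales between $a$ and $1$. Let $\omega$ be the area of the unit sphere. We can take $U=a^{-d/2}$ and $\sigma^2=\omega\log a^{-1}+O(1)$. Since $P(f_t-f_{t'})^2=O(1)$ for $|t-t'|\le a$, we can take $H=d\log a^{-1}$.

Integration in polar coordinates about $t$ and $t'$ gives

$$P(f_t-f_{t'})^2\ge2\omega\log_+(|t-t'|/a)-O(1),\qquad t,t'\in[1/4,3/4]^d.$$

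For $\mu$ uniform on a grid of mesh $a$ in this smaller cube, the integral in (4.1) is therefore $O(a^d\log a^{-1})$. Hence

$$EM_n\sim\sqrt{2d\omega n}\,\log a^{-1}\qquad\text{if }na^d\to\infty.$$

*Example 4.4 (sums of marginal estimators).* – Let $P$ be uniform on $[0,1]^d$, and let $K\ne0$ be a continuous, compactly supported, piecewise polynomial kernel on $\mathbf R$. Fix a graph on $\{1,\dots,d\}$ with $m$ edges and no isolated vertices, and set

$$f_t(x)=\sum_{\text{edges }\{i,j\}}K\Big(\frac{x_i-t_i}a\Big)K\Big(\frac{x_j-t_j}a\Big),\qquad t\in[1/4,3/4]^d.$$

This family is semialgebraic, hence VC-subgraph. Let $e_j$ be the largest number of edges spanned by $j$ vertices. Let the linear pieces of the least concave majorant of $j\mapsto e_j$, $0\le j\le d$, have horizontal lengths $d_i$ and heights $m_i$. If $na^2/\log a^{-1}\to\infty$, then

$$EM_n\sim\|K\|_2^2\sqrt{2na^2\log a^{-1}}\ \sum_i\sqrt{d_im_i}.\tag{4.2}$$

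To see this, put $\ell=\log a^{-1}$ and $\tau=a\|K\|_2^2$. Each summand of $f_t$ has norm $\tau$, and summands for different edges have inner product $O(a^3)$. We claim that, for fixed $x>0$,

$$\frac1\ell\sup_\mu\mathcal E_\mu\Big(\frac{x\tau}{\sqrt{2\ell}}\Big)\to\min_j\Big(j+\frac{m-e_j}{x^2}\Big)=\sum_i\Big(d_i\wedge\frac{m_i}{x^2}\Big).$$

For the upper bound, apply (3.2). As centers, use the partial sums over the edges spanned by an optimal set of $j$ vertices, with those $j$ coordinates on a grid of mesh $\varepsilon a$.

For the lower bound, let $\mu$ be uniform on a grid whose mesh is a large multiple of $a$. Two independent grid points agree exactly on a given vertex set $J$ with probability $O(a^{|J|})$. In that case their squared distance is at least $2(m-e_{|J|})\tau^2-O(a^3)$. The same $\mu$ works for every $x$.

Integrating in $x$, with domination from (3.2) and (3.5), gives (4.2). The union bound would give $\sqrt{dm}$ in place of the sum. For the complete graph on four vertices with one pendant edge, the true value is $\sqrt{24}+1<\sqrt{35}$.

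*Remark 4.5.* – Suppose $\mathcal F$ consists of $e^H$ functions with disjoint supports and a common distribution under $P$. The uniform measure is then optimal in $\Gamma_{n,T}$, and the negative logarithm in its definition equals $H\wedge nP\phi(tf)$ up to $\log2$. We have

$$\int_0^\infty\big(H\wedge nP\phi(tf)\big)\frac{dt}{t^2}=\inf_{t>0}\frac{H+nP(e^{tf}-1-tf)}t.$$

The right side is the familiar constant in laws of Erdős–Rényi type (cf. [6,14]). Formula (3.3) extends it to all classes satisfying (V) and (R₁).
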